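# The cost of second-order homogeneity: optimal window lengths for covariance breakpoints in the factorization norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two adjacent windows of $h$ independent observations in $\mathbb R^n$. The mean and covariance are constant on each window, and the noise satisfies $\mathbb E\|\zeta_t\|_\infty^p\le\sigma^p$. For known $\sigma$ and $\varepsilon\le1/32$, we find the smallest $h$ at which every covariance jump of size $\varepsilon\sigma^2$ in the factorization norm $\gamma_2$ can be detected with type I and type II errors at most $1/4$. For every $p>4$, up to factors depending only on $p$, this length is
$$\sqrt n/\varepsilon^2+(n/\varepsilon^2)^{\max(2/3,\;p/(2p-4))}.$$
For $p=4$, a length of order $n/\varepsilon^2$ suffices and its exponent cannot be lowered. We also solve the version in which the noise is i.i.d. on each window and has the same law on both under the null hypothesis. For fixed $\varepsilon$, the answer is then of order $n^{2/3}$ for all $p\ge4$. Thus, for $p\ge4$, changes of law that preserve the covariance cost a power of the dimension exactly when $p<8$.

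*AMS subject classifications:* 62G10, 62H15, 62C20.

*Key words and phrases.* Breakpoint detection, covariance matrix, heavy tails, minimax testing.

## 1. Introduction

A breakpoint detection method must ignore some changes and react to others. In Guigues (2012), an interval is homogeneous when the means and covariances are nearly constant on it. The noise law may otherwise change at every step, subject to a moment bound on $\|\zeta_t\|_\infty$. We show that this freedom limits how far the results of that paper on covariance breakpoints can be improved.

The guarantees of Guigues (2012, Theorems 3.8, 4.5 and 4.7) concern the largest entry of the jump. With windows of length $h$, this entry must exceed a multiple of $\sigma^2\sqrt{\ln n/h}$. The moment assumption, however, also controls the factorization norm $\gamma_2$, which can be $\sqrt n$ times larger. To cover all jumps of size $\varepsilon\sigma^2$ in that norm, the guarantees need $h$ of order at least $n\ln n/\varepsilon^2$. We ask what the shortest possible window is.

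Covariance changes have been studied in the entrywise norm (Cai, Liu, and Xia 2013; Avanesov and Buzun 2018) and, under a factor model, in the Frobenius norm (Li and Chen 2012). Minimax results in operator-type norms are available for sub-Gaussian data (Wang, Yu, and Rinaldo 2021; Moen 2024; Luo et al. 2026). Li, Chen, Wang, and Yu (2023) quantify the cost of heavy tails for changes in the mean.

The closest earlier results concern discrete distributions. Testing equality of two laws on $n$ points against an $\ell_1$ distance $\varepsilon$ takes of order $\sqrt n/\varepsilon^2+(n/\varepsilon^2)^{2/3}$ samples (Valiant 2011; Chan, Diakonikolas, Valiant, and Valiant 2014). Canonne, Jain, Kamath, and Li (2022) study the extra cost of accepting approximate equality. In our problem the covariances are exactly equal under the null hypothesis, but the laws may be far apart. Our contributions are the following.

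First, for $p>4$ we prove that every test needs windows of length at least of order $(n/\varepsilon^2)^{p/(2p-4)}$ (Theorem 3.1). This is the main result. For $4<p<8$ its exponent exceeds the $2/3$ inherited from discrete distributions, and we know of no earlier bound of this kind. Below this length, even a breakpoint known to exist cannot be reliably located (Corollary 3.3).

Second, we give a test that matches our lower bounds for every $p>4$, with no logarithmic loss (Theorem 4.1). It uses $\sigma$ and $\varepsilon$ but not $p$.

Finally, we determine the optimal length for piecewise i.i.d. noise when the null hypothesis also fixes the noise law (Theorems 3.2 and 4.1). The comparison shows that the larger exponent requires both heavy tails and a second-order notion of homogeneity.

Section 2 defines the two testing problems. Section 3 states the lower bounds, and Section 4 presents the test. All proofs are in the Appendix. We use the following notation.

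- $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix.
- $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_F$ are the trace and Frobenius norms, and $\preceq$ is the positive semidefinite order.
- $D_u$ is the diagonal matrix with diagonal $u$. A subscript $S$ restricts a vector or matrix to the coordinates in $S$.
- $c$ and $C$ are positive constants whose values may change. They depend at most on $p$ unless stated otherwise, and $\asymp$ means equality up to such constants.

## 2. Homogeneity and the size of a breakpoint

Let $n\ge2$ and let
$$r_t=\rho_t+\zeta_t,\qquad t=1,\dots,2h,$$
where the $\zeta_t$ are independent centered vectors in $\mathbb R^n$. On each of the windows $\{1,\dots,h\}$ and $\{h+1,\dots,2h\}$, the mean $\rho_t$ is constant and unknown. The covariance matrix is $\mathcal Q_1$ on the first window and $\mathcal Q_2$ on the second. For some $p\ge4$ we assume:

**(M$_p$)** $\ \mathbb E\|\zeta_t\|_\infty^p\le\sigma^p$ for every $t$.

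Assumption (A1) of Guigues (2012) is (M$_p$) with $p>4$, together with a bound on the means. Assumption (A2) there implies (M$_4$) with $2\sigma$ in place of $\sigma$. Our examples have zero means, so they also satisfy the corresponding assumption of that paper.

We measure a jump $\Delta$ by
$$\gamma_2(\Delta)=\max_{\|u\|_2=\|v\|_2=1}\|D_u\Delta D_v\|_{\rm tr}.$$
This is one of the standard formulas for the factorization norm (Lee, Shraibman, and Špalek 2008). It gives
$$\gamma_2(xx^\top)=\|x\|_\infty^2,\qquad \max\big(\|\Delta\|_\infty,\ \|\Delta\|_{\rm tr}/n\big)\le\gamma_2(\Delta)\le\sqrt n\,\|\Delta\|_\infty. \tag{1}$$
The last inequality follows from $\|D_u\Delta D_v\|_{\rm tr}\le\|D_u\Delta\|_F\|D_v\|_F$, and it is an equality for Hadamard matrices.

The choice of norm comes from (M$_p$). By Grothendieck's inequality, $\Delta=\sum_i c_ix_iy_i^\top$ with sign vectors $x_i,y_i$, weights $c_i\ge0$, and $\sum_i c_i\le2\gamma_2(\Delta)$ (see Linial, Mendelson, Schechtman, and Shraibman 2007). For symmetric $\Delta$, this gives
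$$\Delta=\sum_i c_i(u_iu_i^\top-v_iv_i^\top),\qquad u_i=\tfrac12(x_i+y_i),\quad v_i=\tfrac12(x_i-y_i).$$
Hence every norm on symmetric matrices with $\|xx^\top\|\le\|x\|_\infty^2$ is at most $4\gamma_2$. Up to a constant, $\gamma_2$ is the largest norm in which $\|\zeta_t\|_\infty^2$ bounds $\zeta_t\zeta_t^\top$.

Throughout, $\sigma$ and $\varepsilon\in(0,1/32]$ are known. We consider two problems with the same alternative,
$$\gamma_2(\mathcal Q_2-\mathcal Q_1)\ge\varepsilon\sigma^2 .$$

- **Second-order problem.** The null hypothesis is $\mathcal Q_1=\mathcal Q_2$. No further assumption is made.
- **Identical-law problem.** The noise is i.i.d. on each window. The null hypothesis is that the two noise laws coincide.

Let $h_{\rm so}$ and $h_{\rm id}$ be the smallest $h$ for which some test, possibly randomized, has worst-case type I and type II errors at most $1/4$ in the respective problem. Set
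$$\theta(p)=\max\Big(\frac23,\frac p{2p-4}\Big),\qquad
\Psi_{\rm so}=\frac{\sqrt n}{\varepsilon^2}+\Big(\frac n{\varepsilon^2}\Big)^{\theta(p)},\qquad
\Psi_{\rm id}=\frac{\sqrt n}{\varepsilon^2}+\frac{n^{2/3}}{\varepsilon^{\max(4/3,\;p/(p-2))}}.$$

## 3. Lower bounds on the window length

### 3.1. Detection

Call a length $h$ *blind* if there are two random pairs $(P_0,P_0')$ and $(P_1,P_1')$ of symmetric, finitely supported laws satisfying (M$_p$) such that:

- $P_0$ and $P_0'$ always have the same covariance;
- the covariances of $P_1$ and $P_1'$ always differ by at least $n\varepsilon\sigma^2$ in trace norm;
- if we draw the pair $(P_\iota,P_\iota')$ and then $h$ independent observations from each of its laws, the distributions of the data for $\iota=0$ and $\iota=1$ are within $1/20$ in total variation.

By (1), at a blind length the two worst-case errors of any test for the second-order problem add up to at least $0.95$.

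**Theorem 3.1.** *Let $p>4$. There is $c>0$, depending only on $p$, such that every*
$$h\le c\,(n/\varepsilon^2)^{p/(2p-4)}$$
*is blind.*

The noise law in these examples changes only once, at the boundary between the windows. They use the fact that a given variance can be carried either by frequent small values or by rare large ones. A test must tolerate an exchange between any two neighbouring amplitudes. The proof links these constraints along a geometric sequence of amplitudes, ending at about $\sigma h^{1/p}$, where the windows contain almost no observations.

The next bound adapts the construction of Valiant (2011) and Chan et al. (2014) to heavy tails.

**Theorem 3.2.** *Let $p\ge4$. There is an absolute constant $c>0$ such that every $h\le c\,\Psi_{\rm id}$ is blind, with $P_0=P_0'$.*

### 3.2. Localization

The sliding window estimator of Guigues (2012, Section 4) is analyzed under the assumption that one breakpoint is present. That knowledge does not remove the obstruction.

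**Corollary 3.3.** *Let $p>4$ and $h\le c\,\Psi_{\rm so}$, with $c$ small enough depending on $p$. For every estimator $\hat T$ based on $3h$ observations, there is a sequence of independent centered vectors satisfying (M$_p$) with the following properties. Its covariance changes exactly once, at some $T_{bp}\in\{h+1,2h+1\}$. The jump has $\gamma_2$ norm at least $\varepsilon\sigma^2/2$, and*
$$\mathbb P\big(|\hat T-T_{bp}|\ge h/2\big)\ge0.45 .$$

## 4. A test attaining the lower bounds

### 4.1. Algorithm description

The test estimates a weighted squared norm of each row of the jump. The weighting is a matrix version of the flattening technique of Diakonikolas and Kane (2016). To avoid a union bound over the rows, we discard at least half of them in each round, as in median elimination (Even-Dar, Mannor, and Mansour 2006).

The inputs are a number $\kappa\in(0,1]$ and two samples of $m$ vectors each. For a sample vector $Z$, write $a=\|Z\|_\infty$. Start with $S_0=\{1,\dots,n\}$. For $k=0,\dots,\lfloor\log_2n\rfloor$, put
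$$n_k=n2^{-k},\qquad m_k=\Big\lfloor\frac m{6(k+1)^2}\Big\rfloor,\qquad \tau_k=\Big(\frac{\kappa}{80(k+1)^2}\Big)^2,$$
and perform the following steps with $S=S_k$.

1. Take the next $m_k$ unused triples of vectors from each sample. Select one vector uniformly at random in each triple. From the $2m_k$ selected vectors, form
$$\psi=\frac{aZ_S}{\sqrt{m_k+n_ka^4}},\qquad R=\Big(I+\sum\psi\psi^\top\Big)^{-1}.$$
2. Using the first remaining vector of each triple, let $\hat\Delta$ be the average of $Z_SZ_S^\top$ in the second sample minus that in the first. Form $\hat\Delta'$ in the same way from the last remaining vectors.
3. Let $S_{k+1}=\{j\in S:(\hat\Delta R\hat\Delta')_{jj}>\tau_k\}$. If $|S_{k+1}|>n_k/2$, declare a breakpoint and stop.

If no round declares a breakpoint, accept the null hypothesis. The samples suffice because $\sum_k3m_k\le m$.

### 4.2. Type I and type II errors

Split each window into $m=\lfloor h/2\rfloor$ disjoint pairs $(t,t+1)$. Replace each pair by
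$$Z=(r_{t+1}-r_t)/(2\sigma), \tag{2}$$
which removes the unknown means.

**Theorem 4.1.** *Let (M$_p$) hold with $p\ge4$. There is an absolute constant $C$ such that both errors are at most $1/4$ in each of the following cases.*

*(i) In the second-order problem, $h\ge C\Psi_{\rm so}$ and the algorithm is run on the vectors (2) with $\kappa=\varepsilon/2$.*

*(ii) In the identical-law problem, $h\ge C\Psi_{\rm id}$ and the algorithm is run on the vectors $Z\,1\{a\le(8/\varepsilon)^{1/(p-2)}\}$ with $\kappa=\varepsilon/4$.*

### 4.3. Comparison of the two problems

**Corollary 4.2.** *Let $n\ge2$ and $0<\varepsilon\le1/32$.*

*(i) For every $p>4$, $\ h_{\rm so}\asymp\Psi_{\rm so}$.*

*(ii) For $p=4$ and every $\alpha>0$, there is $c_\alpha>0$ with $c_\alpha(n/\varepsilon^2)^{1-\alpha}\le h_{\rm so}\le Cn/\varepsilon^2$.*

*(iii) For every $p\ge4$, $\ h_{\rm id}\asymp\Psi_{\rm id}$.*

*These statements remain true if jumps are measured in any norm between $\|\cdot\|_{\rm tr}/n$ and $\gamma_2$.*

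| $p$ | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|
| Second-order problem | 1 | 5/6 | 3/4 | 7/10 | 2/3 |
| Identical-law problem | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |

TABLE 1. Exponent of $n$ in the optimal window length, for fixed $\varepsilon$.

Under (A1), the length $n\ln n$ obtained from the entrywise guarantees can therefore be reduced to order $n^{\theta(p)}$, and no further. Under (A2), no power of $n$ can be gained, although order $n^{2/3}$ suffices in the identical-law problem.

These lengths are worst cases over all jumps of a given size. When a jump is concentrated on a few entries, an entrywise test needs much shorter windows. The two tests can be run together, at the price of adding their type I errors.

## 5. Conclusion

We determined, up to constants, the window length needed to detect a covariance breakpoint in the factorization norm under a sup-norm moment bound of any order $p>4$. With at least eight moments, allowing the noise law to change costs only a constant factor. With fewer, it costs a factor of order $n^{p/(2p-4)-2/3}$ for fixed $\varepsilon$. Two questions remain open: the exact order of $h_{\rm so}$ at $p=4$, where we obtain only the exponent, and the optimal localization error above the detection threshold.

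## Appendix: proof of the theorems

By scaling we take $\sigma=1$. For the lower bounds, set
$$q=p/2,\qquad M=100h,\qquad \eta=1/200 .$$
Let $2d$ be the largest power of two not exceeding $n$, so that $n/4<d\le n/2$. Let $x_1,\dots,x_{2d}$ be the rows of a Hadamard matrix of order $2d$, padded with zeros to length $n$.

Fix finitely many squared amplitudes $b_j\ge1$. A *profile* is a nonnegative vector $\lambda=(\lambda_j^+,\lambda_j^-)_j$. Define
$$\operatorname{gap}(\lambda)=\sum_jb_j(\lambda_j^+-\lambda_j^-),\qquad \operatorname{mom}(\lambda)=\sum_jb_j^q(\lambda_j^++\lambda_j^-).$$
Let $F(\lambda)$ be the joint law of two independent vectors, each having independent Poisson coordinates with means $\lambda$. For a distribution $\Pi$ on profiles, write $F\Pi=\int F\,d\Pi$.

**Lemma A.1.** *Let $\Pi_0,\Pi_1$ be finitely supported distributions on profiles, with $\operatorname{gap}=0$ on the support of $\Pi_0$. Let $\lambda^1,\dots,\lambda^d$ be i.i.d. from $\Pi_\iota$. Suppose that:*

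*(a) for $\iota=0,1$, with probability at least $1-4\eta$, we have $\sum_i\operatorname{mom}(\lambda^i)\le M$ and, if $\iota=1$, also $\sum_i|\operatorname{gap}(\lambda^i)|\ge2M\varepsilon$;*

*(b) $(F\Pi_0)^{\otimes d}$ and $(F\Pi_1)^{\otimes d}$ are within $\eta$ in total variation.*

*Then $h$ is blind. If $\lambda^+=\lambda^-$ on the support of $\Pi_0$, one can take $P_0=P_0'$.*

*Proof.* Given the profiles, let $W=M+\sum_{i,j}(\lambda_j^{i,+}+\lambda_j^{i,-})$. Define $P$ by giving the points
$$0,\qquad \sqrt{b_j}\,x_i,\qquad \sqrt{b_j}\,x_{d+i}$$
the respective masses $M/W$, $\lambda_j^{i,+}/W$ and $\lambda_j^{i,-}/W$, and then multiplying by an independent random sign. Define $P'$ in the same way with $+$ and $-$ exchanged. The difference of their covariances is
$$\frac1W\sum_i\operatorname{gap}(\lambda^i)\,(x_ix_i^\top-x_{d+i}x_{d+i}^\top).$$
By orthogonality, its trace norm is $4d\sum_i|\operatorname{gap}(\lambda^i)|/W$.

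On the event in (a), both laws satisfy (M$_p$), and $W\le2M$ because $b_j\ge1$. The trace norm is then zero for $\iota=0$ and at least $n\varepsilon$ for $\iota=1$. Let $(P_\iota,P_\iota')$ be the pair conditioned on this event.

Counts with law $\bigotimes_iF(\lambda^i)$ give the multiplicities of the nonzero points in two Poisson samples, one from $P$ and one from $P'$. Add an independent Poisson($M$) number of zeros to each sample, order it at random, and attach random signs. This operation does not use the profiles. It yields $h$ i.i.d. observations from each law, except on an event of probability at most $2\mathbb P(\mathrm{Poisson}(M)<h)\le2e^{-M/8}<\eta/2$.

Without conditioning, the two distributions of the data are therefore within $2\eta$. Conditioning adds at most $8\eta$, and $10\eta=1/20$. □

Write $\pi_g$ for the Poisson law with mean $g$. Summing the exponential series gives
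$$\sum_{x\ge0}\frac{\pi_u(x)\pi_v(x)}{\pi_g(x)}=\exp\frac{(u-g)(v-g)}g. \tag{3}$$

**Proof of Theorem 3.2.** We use a single squared amplitude $b\ge1$ and a number $\delta\in(0,1]$ with $\delta b^{1-q}=16\varepsilon$. Put
$$\ell=\frac M{8db^q},\qquad g=\max(\ell,1),\qquad \vartheta=\eta\ell/g\le\eta.$$
Under both priors the profile is $(g,g)$ with probability $\vartheta$. Otherwise it is $(\ell,\ell)$ under $\Pi_0$, and $(\ell(1+s\delta),\ell(1-s\delta))$ under $\Pi_1$, where $s$ is a uniform random sign.

The profiles of the first kind contribute $\eta M/4$ to $\sum_i\operatorname{mom}(\lambda^i)$ in expectation. The others contribute at most $M/4$. With probability at least $1-2\eta$, at least $d/2$ profiles are of the second kind, and under $\Pi_1$ their absolute gaps sum to at least $db\ell\delta=2M\varepsilon$. So Markov's inequality gives (a).

We have $F\Pi_0\ge\vartheta F(g,g)$. Applying (3) to the four Poisson coordinates gives
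$$\chi^2(F\Pi_1\,\|\,F\Pi_0)\le\vartheta^{-1}e^{4(\ell-g)^2/g}\big(\cosh(4\ell^2\delta^2/g)-1\big).$$
Here $(\ell-g)^2/g\le1$. Suppose $d\ell^3\delta^4/g$ is at most a small absolute constant. Since $\ell\le g$, the argument of $\cosh$ is then at most one, and $d\chi^2\le Cd\ell^3\delta^4/g$. The product laws are within $\frac12\big((1+\chi^2)^d-1\big)^{1/2}$ in total variation, which gives (b).

As $\ell^3/g=\min(\ell^3,\ell^2)$, the length $h$ is blind whenever
$$h\le c\,b^q\max\big(d^{2/3}\delta^{-4/3},\ d^{1/2}\delta^{-2}\big).$$
Take first $(b,\delta)=(1,16\varepsilon)$, and then $(b,\delta)=((16\varepsilon)^{-1/(q-1)},1)$. Since $q/(q-1)=p/(p-2)$, these choices give all the terms of $\Psi_{\rm id}$. □

The priors for Theorem 3.1 are obtained by duality, following the general approach of Lepski, Nemirovski, and Spokoiny (1999) and Wu and Yang (2016). The dual statement needed here is the next lemma.

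Fix an integer $J\ge0$. For $z=(z_j^+,z_j^-)_{0\le j\le J}$ with nonnegative entries, let $|z|$ be the sum of the entries, and set
$$B(z)=\sum_j2^{-j}(z_j^+-z_j^-),\qquad w(z)=2^{-qJ}+\sum_j2^{-qj}(z_j^++z_j^-).$$
Let $e_j^\pm$ be the coordinate vectors and $e_j=e_j^+-e_j^-$.

**Lemma A.2.** *Let $q>2$. Let $f$ be smooth on the nonnegative orthant, with all partial derivatives of order $k$ bounded by $C_k$, for every $k\ge0$. Suppose that*
$$f\ge-w\ \text{ everywhere},\qquad f\le w\ \text{ on }\{B=0\}.$$
*Then*
$$|\partial_{e_J}^2f(z)|\le C\,4^{-J}$$
*for every $z$ supported on the two coordinates of index $J$ with $|z|\le2^{-(q-2)J/2}$. The constant depends only on $q$ and $(C_k)$.*

*Proof.* Consider the convex cones
$$K_j=\{z\ge0: z_i^\pm=0\text{ for all }i<j\},\qquad N_j=K_j\cap\{B=0\}.$$
Say that a family $(g_j)$ has *order $\alpha$ on $K_j$* if, for all $\alpha'<\alpha$ and $U>0$,
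$$|g_j(z)|\le C2^{-\alpha'j}\qquad\text{for all }z\in K_j\text{ with }|z|\le U.$$
Here $C$ may depend on $\alpha',U,q,(C_k)$, but not on $j$, $J$ or $f$. Order on $N_j$ is defined in the same way. Since $w(z)\le(1+|z|)2^{-qj}$ on $K_j$, the function $f$ has order $q$ on $N_j$.

*Step 0: differentiation within a cone preserves order.* Let $g$ be smooth on $[0,1]$, and let $L\ge2$ and $0<t\le1$. On $[0,t]$, the Taylor polynomial of $g$ at zero of degree $L-1$ is bounded by $\sup|g|+t^L\sup|g^{(L)}|$. Equivalence of norms on polynomials gives the Landau–Kolmogorov inequality
$$|g'(0)|\le C(L)\,t^{-1}\big(\sup|g|+t^L\sup|g^{(L)}|\big).$$
Now let $g_j$ be $f$, or a derivative of $f$ of fixed degree in bounded directions, and suppose it has order $\alpha>0$ on $K_j$ or on $N_j$. Let $v$ belong to the same cone, with $|v|\le2$. Apply the inequality to $s\mapsto g_j(z+sv)$ with $t=2^{-\alpha'j/L}$, where $0<\alpha'<\alpha$. This gives
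$$|\partial_vg_j(z)|\le C2^{-\alpha'(1-1/L)j}.$$
As $L$ is arbitrary, $\partial_vg_j$ has order $\alpha$ on that cone, uniformly in $v$. For $\alpha=0$, the same conclusion follows from the bounds $C_k$.

*Step 1: $f$ has order $2$ on $K_j$.* It has order $0$. Suppose it has order $\alpha\in[0,2)$, and let $z\in K_j$ with $|z|\le U$. Put
$$i=\lfloor2j/q\rfloor,\qquad s=2^i|B(z)|\le U2^{i-j}.$$
Choose $v\in\{e_i^+,e_i^-\}$ so that $B(z+sv)=0$. The segment from $z$ to $z+2sv$ lies in $K_i\cap\{|\cdot|\le3U\}$. Taking a second difference along it and using Step 0, we get, for every $\alpha'<\alpha$,
$$\begin{aligned}
f(z)&\le2f(z+sv)-f(z+2sv)+Cs^22^{-\alpha'i}\\
&\le2w(z+sv)+w(z+2sv)+Cs^22^{-\alpha'i}\\
&\le C2^{-2j}+C2^{-2j+(2-\alpha')2j/q}.
\end{aligned}$$
Also $f(z)\ge-C2^{-qj}$. Hence $f$ has order $2-(2/q)(2-\alpha)$. Since $2/q<1$, finitely many iterations reach any exponent below $2$, which proves the claim.

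*Step 2: for $i\ge j$, the derivatives $\partial_{e_i^\pm}f$ have order $(q+2)/2$ on $N_j$.* We use the argument behind the inequality of Glaeser (1963) for nonnegative functions. Let $z\in N_j$ with $|z|\le U$, let $v=e_i^\pm$, and put $s=2^{-(q-2)j/2}$. By Steps 0 and 1, $\partial_v^2f$ has order $2$ on $K_j$. So for every $\alpha'<2$,
$$s\,\partial_vf(z)\ge f(z+sv)-f(z)-Cs^22^{-\alpha'j}\ge-C2^{-qj}-Cs^22^{-\alpha'j}.$$
Dividing by $s$ gives the required lower bound on both $\partial_{e_i^+}f$ and $\partial_{e_i^-}f$. Their sum is the derivative along $e_i^++e_i^-\in N_j$. By Step 0 it has order $q>(q+2)/2$ on $N_j$, which gives the upper bounds.

*Step 3: telescoping.* Put $\Lambda_j=\partial^2_{e_j}f(0)$. For $j<J$, let
$$v=e_{j+1}+\tfrac12e_j,\qquad u=e_{j+1}-\tfrac12e_j=\big(e_{j+1}^++\tfrac12e_j^-\big)-\big(e_{j+1}^-+\tfrac12e_j^+\big).$$
Both vectors in parentheses lie in $N_j$. By Steps 2 and 0, $\partial_u\partial_vf$ has order $(q+2)/2$ on $N_j$. Its value at the origin is $\Lambda_{j+1}-\Lambda_j/4$. Fixing $\alpha'\in(2,(q+2)/2)$, we obtain
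$$|4^{j+1}\Lambda_{j+1}-4^j\Lambda_j|\le C2^{-(\alpha'-2)j}.$$
The right side is summable and $|\Lambda_0|\le4C_2$. Therefore $|\Lambda_J|\le C4^{-J}$.

Finally, by Steps 0 and 1, the third derivatives of $f$ in the coordinates $z_J^\pm$ are at most $C2^{-\alpha'J}$ on $K_J\cap\{|z|\le1\}$, for every $\alpha'<2$. Take $\alpha'=2-(q-2)/2$. For $z$ as in the statement,
$$|\partial_{e_J}^2f(z)-\Lambda_J|\le C|z|2^{-\alpha'J}\le C4^{-J}.\qquad\square$$

**Proof of Theorem 3.1.** Put
$$\delta=32\varepsilon\le1,\qquad \ell=\frac M{8d},\qquad \beta=\sqrt{\max(\ell,1)}.$$
Since $2-2/q=(2p-4)/p$, it suffices to show that $h$ is blind when
$$M^{2-2/q}\delta^2\le c_0d, \tag{4}$$
for a small constant $c_0$ depending on $p$.

If $\beta^q>M$, then $\ell>M^{2/q}$, and (4) gives $M\delta^2\le c_0/8$. Theorem 3.2 covers this case. Otherwise, let $J\ge0$ be the largest integer with $(\beta2^J)^q\le M$, and put $y=\ell\delta/\beta$. From $\beta^q\ge\ell$, $\ \beta2^J>M^{1/q}/2$ and (4), we get
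$$2^{qJ}\le8d,\qquad dy^24^{-J}\le c_0,\qquad y^2\le8c_0\,2^{-(q-2)J}. \tag{5}$$

*The profiles.* Take $b_j=\beta2^{J-j}$ for $j<J$, and $b_J=1$. To each $z\ge0$ associate the profile $\lambda(z)$ given by
$$\lambda_j^\pm=z_j^\pm\quad(j<J),\qquad \lambda_J^\pm=\ell+\beta z_J^\pm.$$
Then
$$\operatorname{gap}(\lambda(z))=\beta2^JB(z),\qquad \operatorname{mom}(\lambda(z))\le2\ell+Mw(z). \tag{6}$$

Regard $\tilde F(z)=F(\lambda(z))-F(\lambda(0))$ as an element of $\ell_1$. The identity $\partial_g\pi_g(x)=\pi_g(x-1)-\pi_g(x)$ gives $\|\partial_g^k\pi_g\|_1\le2^k$. Differentiating (3) $k$ times in each of $u,v$ at $u=v=g$, and applying the Cauchy–Schwarz inequality, gives $\|\partial_g^k\pi_g\|_1\le\sqrt{k!/g^k}$. Use the second bound for the coordinates of index $J$ when $\ell>1$, and the first bound otherwise. Each coordinate of $z$ enters two Poisson factors. Hence every partial derivative of $\tilde F$ of order $k$ has $\ell_1$ norm at most a constant $C_k$ depending only on $k$.

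*Duality.* Define
$$G=d(1-\eta)\Big[\tfrac12\tilde F(ye_J^+)+\tfrac12\tilde F(ye_J^-)-\tilde F\big(\tfrac y2(e_J^++e_J^-)\big)\Big].$$
Let $\mathcal C$ be the convex set of all differences $\int\tilde F\,d\nu_0-\int\tilde F\,d\nu_1$. Here $\nu_0,\nu_1$ range over finitely supported nonnegative measures with $\int w\,d\nu_\iota\le\eta/8$, and $\nu_0$ is supported on $\{B=0\}$. We claim that some element of $\mathcal C$ is at distance less than $\eta$ from $G$.

Otherwise, the Hahn–Banach theorem gives $\phi\in\ell_\infty$ of norm one with
$$\langle\phi,G\rangle\ge\eta+\sup_{H\in\mathcal C}\langle\phi,H\rangle .$$
Let $f(z)=\langle\phi,\tilde F(z)\rangle$ and
$$\omega=\max\Big(\sup_{B(z)=0}\frac{f(z)}{w(z)},\ \sup_{z\ge0}\frac{-f(z)}{w(z)}\Big).$$
This number is nonnegative because $f(0)=0$, and finite because $w\ge2^{-qJ}$. Taking a point mass for $\nu_0$ or $\nu_1$, and zero for the other measure, gives
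$$\langle\phi,G\rangle\ge\eta+\eta\omega/8\ge\eta(1+\omega)/8.$$
On the other hand, $f/(1+\omega)$ satisfies the hypotheses of Lemma A.2. If $c_0\le1/8$, then by (5) the lemma applies on the segment from $ye_J^-$ to $ye_J^+$. Since $G$ is a second difference along that segment,
$$\langle\phi,G\rangle\le Cdy^24^{-J}(1+\omega)\le Cc_0(1+\omega).$$
For small $c_0$ this is a contradiction, which proves the claim.

*The priors.* Fix $\nu_0,\nu_1$ given by the claim. By (5), their total masses satisfy $|\nu_\iota|\le2^{qJ}\eta/8\le\eta d$. Let $L_1$ be uniform on $\{ye_J^+,ye_J^-\}$, let $L_0$ be the point mass at the midpoint of these two points, and let $O$ be the point mass at $z=0$. Let $\Pi_\iota$ be the law of $\lambda(z)$ when $z$ has law
$$(1-\eta)L_\iota+\nu_\iota/d+(\eta-|\nu_\iota|/d)\,O.$$
By (6), the gap vanishes under $\Pi_0$. Moreover,
$$d\,\|F\Pi_1-F\Pi_0\|_1=\Big\|G-\int\tilde F\,d\nu_0+\int\tilde F\,d\nu_1\Big\|_1<\eta,$$
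which gives condition (b) of Lemma A.1.

Profiles drawn from $L_\iota$ or $O$ have $\operatorname{mom}\le3\ell$. So by (6),
$$\sum_i\operatorname{mom}(\lambda^i)\le3M/8+MV,$$
where $V$ is the sum of $w(z)$ over the draws from the component $\nu_\iota/d$. As $\mathbb EV\le\eta/8$, we have $V\le1/2$ with probability at least $1-\eta/4$. Under $\Pi_1$, with probability at least $1-2\eta$, at least $d/2$ draws come from $L_1$. Their absolute gaps sum to at least $d\ell\delta/2=2M\varepsilon$. Thus (a) holds, and $h$ is blind. □

**Proof of Corollary 3.3.** By Theorems 3.1 and 3.2, the length $2h$ is blind. Given two pairs of laws $(U,U')$ and $(V,V')$, draw three consecutive blocks of $h$ i.i.d. observations from
$$\tfrac12(U+V),\qquad\tfrac12(U'+V),\qquad\tfrac12(U'+V').$$
These data can be generated from $2h$ observations of each of the four laws.

Draw independently $(U,U')=(P_1,P_1')$ and $(V,V')=(P_0,P_0')$. The covariance then changes only at $h+1$. With the roles of the two pairs exchanged, it changes only at $2h+1$. In both cases the jump has $\gamma_2$ norm at least $\varepsilon/2$.

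The two distributions of the data are within $1/10$ in total variation. The events $|\hat T-(h+1)|<h/2$ and $|\hat T-(2h+1)|<h/2$ are disjoint. So one of the two average error probabilities is at least $0.45$, and the same holds for some realization of the laws. □

We turn to the upper bounds.

**Lemma A.3.** *Let $\psi_i$ be finitely many independent vectors with $\|\psi_i\|_2\le1$. Put $\Sigma=\sum_i\mathbb E\psi_i\psi_i^\top$ and $R=(I+\sum_i\psi_i\psi_i^\top)^{-1}$. Then $\mathbb E[R\Sigma R]\preceq4I$.*

*Proof.* Fix a vector $x$. Let $R_i$ be defined like $R$ with $\psi_i$ omitted, and let $\psi_i'$ be an independent copy of $\psi_i$. The formula
$$R=R_i-\frac{R_i\psi_i\psi_i^\top R_i}{1+\psi_i^\top R_i\psi_i}$$
gives
$$|x^\top R\psi_i'|\le|x^\top R_i\psi_i'|+|x^\top R_i\psi_i|,\qquad |x^\top R_i\psi_i|\le2|x^\top R\psi_i|.$$
The two terms on the right of the first inequality have the same law. Hence $\mathbb E(x^\top R\psi_i')^2\le16\,\mathbb E(x^\top R\psi_i)^2$. Sum over $i$ and use
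$$\sum_i(x^\top R\psi_i)^2=x^\top(R-R^2)x\le\|x\|_2^2/4.\qquad\square$$

**Lemma A.4.** *Let the $2m$ inputs of the algorithm be independent, with $\mathbb EZZ^\top=\Gamma_1$ in the first sample and $\mathbb EZZ^\top=\Gamma_2$ in the second. Suppose that, for some $A\in(0,\infty]$ and $\mu>0$, every input satisfies*
$$\mathbb Ea^4\le1,\qquad\mathbb E[a^8;a\le A]\le\mu,\qquad m\big(\mathbb E[a^4;a>A]\big)^2\le\mu.$$
*There is an absolute constant $c_1>0$ such that, if*
$$\frac n{m^2}+\frac{\mu n^2}{m^3}\le c_1\kappa^4, \tag{7}$$
*the algorithm tests $\Gamma_1=\Gamma_2$ against $\gamma_2(\Gamma_2-\Gamma_1)\ge\kappa$ with both errors at most $1/4$.*

*Proof.* All constants in this proof are absolute. For small $c_1$, (7) gives $m\ge6(1+\log_2n)^2$. Hence $m_k\ge m/(12(k+1)^2)$ in every round.

Condition on the past at the start of a round $k$ that is reached, so that $S=S_k$ is fixed and $|S|\le n_k$. Put $\Delta=\Gamma_2-\Gamma_1$ and $X=aZ_S$. Define
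$$\Omega=\frac1{m_k}\sum_t\mathbb EX_tX_t^\top,\qquad \xi=\frac1{m_k}\|R^{1/2}\Omega R^{1/2}\|_F,$$
where $t$ runs over all $6m_k$ vectors of the round.

*Step 1: the size of $\xi$.* Split $\Omega=\Omega'+\Omega''$ according to whether $a\le A$ or $a>A$. Since $R\preceq I$ and $\|X\|_2^2\le n_ka^4$,
$$\|R^{1/2}\Omega''R^{1/2}\|_F\le\operatorname{tr}\Omega''\le6n_k\sqrt{\mu/m}.$$
The selected vectors $\psi$ are independent and have norm at most one. The selection within each triple is uniform, so the matrix $\Sigma$ of Lemma A.3 equals $\frac13\sum_t\mathbb E\psi_t\psi_t^\top$.

Let $(X_t^*,a_t^*)$ and $(X_t^{\circ},a_t^{\circ})$ come from two independent copies of the vectors of the round, and let $\mathbb E'$ integrate over these copies only. Then
$$\|R^{1/2}\Omega'R^{1/2}\|_F^2=\frac1{m_k^2}\sum_{t,t'}\mathbb E'\big[(X_t^{*\top}RX_{t'}^{\circ})^2;\ a_t^*\le A,\ a_{t'}^{\circ}\le A\big].$$
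By symmetry, we lose at most a factor $2$ by restricting to $a_{t'}^\circ\le a_t^*$. Writing $X^\circ_{t'}=\sqrt{m_k+n_k(a_{t'}^{\circ})^4}\;\psi_{t'}^\circ$, we bound the expression by
$$\frac6{m_k^2}\sum_t\mathbb E'\big[(m_k+n_k(a_t^*)^4)\,X_t^{*\top}R\Sigma RX_t^*;\ a_t^*\le A\big].$$
By Lemma A.3, its expectation is at most $144(n_k+\mu n_k^2/m_k)$. Together with (7), this gives
$$\frac{\mathbb E\xi^2}{\tau_k^2}\le\frac C{\tau_k^2}\Big(\frac{n_k}{m_k^2}+\frac{\mu n_k^2}{m_k^3}\Big)\le Cc_1(k+1)^{14}2^{-k}. \tag{8}$$
Choose $c_1$ so that the right side, summed over $k\ge0$, is at most $1/8$. In particular, $\mathbb E\xi\le\tau_k$.

*Step 2: the row statistics.* Put $s_j=(\Delta_SR\Delta_S)_{jj}$ and $\hat s_j=(\hat\Delta R\hat\Delta')_{jj}$. Condition also on the selections and on the selected vectors. The $j$th columns of $\hat\Delta$ and $\hat\Delta'$ are then independent and unbiased for the $j$th column of $\Delta_S$. Each has covariance matrix $\preceq\Omega/m_k$. Hence $\hat s_j$ has conditional mean $s_j$ and conditional variance at most
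$$\frac2{m_k}(\Delta_SR\Omega R\Delta_S)_{jj}+\frac1{m_k^2}\operatorname{tr}(R\Omega R\Omega)\le2s_j\xi+\xi^2. \tag{9}$$

*Step 3: type I error.* If $\Delta=0$, Chebyshev's inequality and (9) give $\mathbb E|S_{k+1}|\le n_k\mathbb E\xi^2/\tau_k^2$. So round $k$ declares a breakpoint with probability at most $2\mathbb E\xi^2/\tau_k^2$. By (8), these probabilities sum to at most $1/4$.

*Step 4: type II error.* Fix, before the first round, unit vectors $u,v$ with $\|D_u\Delta D_v\|_{\rm tr}\ge\kappa$. Put $\Phi(S)=\|(D_u\Delta D_v)_S\|_{\rm tr}$, and let $E=S_k\setminus S_{k+1}$ be the set discarded in round $k$.

Remove first the rows and then the columns indexed by $E$. To each removed part apply $\|YY'\|_{\rm tr}\le\|YR^{1/2}\|_F\|R^{-1/2}Y'\|_F$, after transposing the second part. This gives $\Phi(S_k)-\Phi(S_{k+1})\le T_k(u,v)+T_k(v,u)$, where
$$T_k(u,v)=\Big(\sum_{j\in E}u_j^2s_j\Big)^{1/2}\Big(\sum_{j\in S_k}v_j^2(R^{-1})_{jj}\Big)^{1/2}.$$

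Since $\mathbb Ea^4\le1$, we have $\mathbb E(R^{-1})_{jj}\le3$. Under the conditioning of Step 2,
$$s_j\,\mathbb P(\hat s_j\le\tau_k)\le2\tau_k+10\xi .$$
This is clear if $s_j\le2\max(\tau_k,\xi)$. Otherwise, Chebyshev's inequality and (9) bound the left side by $8\xi+4\xi^2/s_j\le10\xi$. The Cauchy–Schwarz inequality now gives
$$\mathbb ET_k(u,v)\le\sqrt{3(2\tau_k+10\,\mathbb E\xi)}\le6\sqrt{\tau_k},$$
and the same bound holds for $T_k(v,u)$.

The sum of $T_k(u,v)+T_k(v,u)$ over the rounds reached therefore has expectation at most
$$12\sum_{k\ge0}\sqrt{\tau_k}=\frac{\pi^2}{40}\,\kappa<\frac\kappa4 .$$
If the algorithm accepts, the final set has fewer than one element, so it is empty. The sum is then at least $\Phi(S_0)\ge\kappa$. By Markov's inequality, this has probability at most $1/4$. □

**Proof of Theorem 4.1.** The vectors (2) are independent and satisfy $\mathbb Ea^p\le1$. Their second-moment matrices are $\mathcal Q_1/2$ and $\mathcal Q_2/2$.

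(i) If $p\ge8$, apply Lemma A.4 with $A=\infty$ and $\mu=1$. If $4\le p<8$, take $A=m^{1/p}$ and $\mu=m^{8/p-1}$. These values are admissible because
$$\mathbb E[a^8;a\le A]\le A^{8-p},\qquad\mathbb E[a^4;a>A]\le A^{4-p}.$$
Condition (7) then follows from $m^2\ge Cn/\varepsilon^4$ and $m^{\min(3,\,4-8/p)}\ge Cn^2/\varepsilon^4$. Both hold when $h\ge C\Psi_{\rm so}$.

(ii) Let $A=(8/\varepsilon)^{1/(p-2)}$. The truncated vectors are i.i.d. in each sample, and under the null hypothesis the two samples have the same law. By (1), truncation changes each second-moment matrix by at most $\mathbb E[a^2;a>A]\le A^{2-p}=\varepsilon/8$ in the norm $\gamma_2$. Under the alternative, a difference of at least $\varepsilon/4$ therefore remains.

Apply Lemma A.4 with this $A$ and $\mu=A^{\max(8-p,0)}$. Since $4+(8-p)/(p-2)=3p/(p-2)$, condition (7) holds when $h\ge C\Psi_{\rm id}$. □

**Proof of Corollary 4.2.** The upper bounds are those of Theorem 4.1. The lower bounds in (i) and (iii) follow from Theorems 3.1 and 3.2. For (ii), note that (M$_{p'}$) implies (M$_4$) for every $p'>4$, and apply Theorem 3.1 with $p'$ so close to $4$ that $p'/(2p'-4)\ge1-\alpha$. Finally, the lower bounds were proved for $\|\cdot\|_{\rm tr}/n$ and the upper bounds for $\gamma_2$, so both hold for every norm in between. □
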